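# On the Global Convergence of a Perturbed Variance Reduced Gradient Method for Rank-Constrained Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Writing a positive semidefinite variable as $X=UU^T$ with $U\in\mathbb R^{p\times r}$ makes stochastic gradient steps cheap, but it makes the problem nonconvex. Existing global guarantees for general convex losses need a well-conditioned problem with a nearly low-rank solution, or return a much larger rank, or take time exponential in $p$. We add a Gaussian perturbation to the semi-stochastic gradient of the SVRG-SDP method of Zeng, Zha, Ma and Yao. The resulting method approximates the global optimum at any prescribed rank $r$, for every convex loss and under any convex constraint on $U$. If $\operatorname{tr}X\le R$ and the gradients have Schatten-$q$ norm at most $G$, with $q$ fixed, then accuracy $\epsilon$ costs $\exp(O(r(GR/\epsilon)^q))$ steps, independently of $p$. Under smoothness and restricted strong convexity, an annealed version converges linearly to within a factor $1+\epsilon$ of the best rank-$r$ value. This holds from every starting point and for every condition number $\kappa$, with exponent $O(\kappa r^2/\epsilon)$ for small $\epsilon$. We prove that both exponents are optimal among all first-order algorithms. For additive accuracy we also determine the effect of overparameterization: a larger output rank does not change the order of the exponent until it reaches a threshold, beyond which the cost is polynomial.

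## 1. Introduction

Matrix sensing, phase retrieval, metric learning and ordinal embedding all lead to the stochastic semidefinite program (SDP)

$$\min_{X\succeq0}\ f(X)=\frac1n\sum_{i=1}^nf_i(X),\tag{1}$$

where each $f_i$ is convex on the space $\mathbb S^p$ of symmetric $p\times p$ matrices. The user usually wants a solution of a prescribed rank $r$, such as an embedding in $r$ dimensions. Following Burer and Monteiro (2003), one then solves

$$g^*:=\min_{U\in\mathcal C}\ g(U),\qquad g(U):=f(UU^T).\tag{2}$$

Throughout, $\mathcal C\subset\mathbb R^{p\times r}$ is a nonempty closed convex set on which $\|U\|_F^2\le R$. When $\mathcal C$ is the whole ball, (2) is (1) with the constraints $\operatorname{rank}X\le r$ and $\operatorname{tr}X\le R$. Problem (2) is nonconvex, and even weighted rank-one approximation is NP-hard (Gillis and Glineur, 2011).

Most convergence results for (2) are local. Bhojanapalli et al. (2016) analyzed factored gradient descent under restricted strong convexity (RSC). Wang et al. (2017) adapted the stochastic variance reduced gradient (SVRG) method of Johnson and Zhang (2013) through a *semi-stochastic gradient*, which reduces the variance in matrix space and then multiplies by the current factor. Zeng et al. (2021) combined this gradient with a last-iterate output in their method SVRG-SDP, and aimed at a global theorem. They assume that (1) has a solution of rank exactly $r$ and that the condition number satisfies $\kappa\le64(\sqrt2-1)$, and they initialize by projected gradient descent on (1).

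Other global results make one of three concessions.

* *A benign landscape.* For strongly convex $f$ with a rank-$r$ solution of (1), spurious local minima are absent when $\kappa<3$, and this bound is sharp (Zhang, 2022; see also Ha et al., 2020).
* *A larger rank.* Greedy and local search methods compete with rank $r$ by returning a higher rank (Hazan, 2008; Shalev-Shwartz et al., 2011; Axiotis and Sviridenko, 2021).
* *Dependence on the dimension.* The general guarantees for Langevin dynamics are exponential in the number of variables (Raginsky et al., 2017).

Approximation schemes at the exact rank are known for particular losses, including squared loss with structured weights (Razenshteyn et al., 2016) and entrywise $\ell_q$ losses (Ban et al., 2019). To our knowledge, the global complexity of (2) for a general convex loss has not been determined.

In this paper we determine it, up to constant factors in the exponent. A small change to SVRG-SDP, which we call PSVRG-SDP, solves (2) globally in a number of steps independent of $p$ (Theorem 1). It needs no RSC, no smoothness, no initialization and no low-rank solution of (1). With smoothness and RSC, it converges linearly to a $(1+\epsilon)$-approximation for every $\kappa$ (Theorem 3). The costs are exponential in the rank and the accuracy, and Theorem 5 shows that every first-order algorithm must pay them. Table 1 gives a comparison.

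| Method | Main requirements | Output rank | Cost |
|---|---|---|---|
| SVRG-SDP (Zeng et al., 2021) | smooth, RSC, rank-$r$ solution of (1), good start | $r$ | linear rate |
| Frank–Wolfe (Hazan, 2008) | $L$-smooth | $O(LR^2/\epsilon)$ | polynomial |
| Local search (Axiotis and Sviridenko, 2021) | smooth, RSC at higher rank | $O(\kappa^2r)$ | polynomial |
| Langevin (Raginsky et al., 2017) | smooth, dissipative | $r$ | exponential in $pr$ |
| **Corollary 2** (additive error) | gradients bounded in Schatten-$q$ norm | $r$ | $e^{O(r(GR/\epsilon)^q)}$ |
| **Theorem 3** (relative error) | smooth, RSC, $f\ge0$ | $r$ | $e^{O(\kappa r^2(1/\epsilon+\log\kappa))}$ epochs per halving |

*Table 1: Guarantees for the rank-constrained problem.*

Our key tool is an *exponential ascent lemma* (Lemma 7). A semi-stochastic step multiplies $U$ by a symmetric matrix. If noise is injected along the directions that this matrix expands, an exact Gaussian integral cancels the nonconvex term in the usual descent estimate. The expectation of $\exp(-\beta\|U-U^*\|_F^2)$ then grows at every sufficiently suboptimal point, including local minima.

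Running times exponential in the number of significant eigenvalues of one fixed matrix go back to Vavasis (1992), Frieze and Kannan (1999) and Barak et al. (2011). Eldan (2020) gives a related Gaussian trade-off between entropy and covariance. In our setting the eigenspaces of $\nabla f(X)$ move with $X$, so there is no fixed subspace to search. We borrow geometric epoch lengths from Lei and Jordan (2017). Our lower bound hides an optimum in a symmetric instance, in the spirit of Nemirovski and Yudin (1983) and Vondrák (2013).

Section 2 describes the method and Section 3 states the theory. Section 4 proves the key lemma and Theorem 1. Section 5 gives applications and Section 6 concludes. The remaining proofs are in the appendices.

We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The norms $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_{(q)}$ are the Frobenius, spectral and Schatten-$q$ norms. The $r$-th singular value is $\sigma_r(\cdot)$, the Euclidean projection onto $\mathcal C$ is $\Pi_{\mathcal C}$, and $x_+=\max\{x,0\}$. If $f_i$ is not differentiable, $\nabla f_i$ is a fixed measurable choice of subgradient, and $\nabla f=\frac1n\sum_i\nabla f_i$.

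## 2. A Perturbed Variance Reduced Gradient Scheme for SDP

### 2.1 PSVRG-SDP: Algorithm 1

The method has a step size $\eta$, a shift $\tau$, an inverse temperature $\beta$, a length parameter $m$ and a mini-batch size $b$.

> **Algorithm 1 (PSVRG-SDP).** Choose any $\tilde U^0\in\mathcal C$. For $k=0,1,\dots$:
>
> 1. Set $U^0=\tilde U^k$ and $\tilde X=U^0(U^0)^T$, and compute $\nabla f(\tilde X)$. Draw an independent integer $T\ge0$ with $\mathbb P(T\ge t)=e^{-t/m}$.
> 2. For $t=0,\dots,T-1$, set $X^t=U^t(U^t)^T$. Draw a uniform subset $\mathcal I_t\subset\{1,\dots,n\}$ of size $b$ and an independent standard Gaussian matrix $\Xi_t\in\mathbb R^{p\times r}$. Put
> $$V_t=\frac1b\sum_{i\in\mathcal I_t}\big(\nabla f_i(X^t)-\nabla f_i(\tilde X)\big)+\nabla f(\tilde X),\qquad M_t=V_t+\tau I,$$
> $$U^{t+1}=\Pi_{\mathcal C}\Big[(I-\eta M_t)U^t+\sqrt{\eta/(2\beta)}\,N_t\Xi_t\Big].\tag{3}$$
> Here the *noise factor* $N_t\in\mathbb R^{p\times p}$ is computed from $V_t$ and satisfies
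> $$M_t+N_tN_t^T\succeq0.\tag{4}$$
> 3. Let $\tilde U^{k+1}$ be whichever of $U^T$ and $\tilde U^k$ has the smaller value of $g$.

Steps 1 and 2 form an *epoch*. Its output is the last iterate, at time $T$, which we denote by $U^{\rm out}$ from now on to avoid confusion with a transpose. Its expected length is $1/(e^{1/m}-1)\le m$. Without the shift, the noise and the projection, (3) is the update of SVRG-SDP.

### 2.2 Annealing Procedure: Algorithm 2

For relative error we run several epochs at decreasing levels before comparing values. The constants $L$, $\mu$, $\kappa$ and $\sigma$ are those of Assumption 2 below.

> **Algorithm 2 (Annealed PSVRG-SDP).** Choose $\epsilon\in(0,1]$, $\delta\ge0$ and any $\tilde U^0\in\mathcal C$. In round $k=0,1,\dots$:
>
> 1. Set $U=\tilde U^k$, $F=g(U)$ and $h=2\kappa F$. If $F\le\delta$, skip Step 2.
> 2. While $h>\epsilon F/4$, replace $U$ by the output of one epoch started at $U$ with the parameters (5), and then halve $h$.
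> 3. Let $\tilde U^{k+1}$ be whichever of $U$ and $\tilde U^k$ has the smaller value of $g$.

At level $h$, let $\omega=1+F/h$ and $D=\min\{\sqrt{8rh/\mu},\,5h/(\mu\sigma)\}$, where the second entry is $+\infty$ if $\sigma=0$. The parameters are

$$\tau=\sqrt{\frac{\mu h}{32r}},\qquad\eta=\frac1{1280\,\omega\,(LR+\sqrt{L\omega h})},\qquad\beta=\frac{640\kappa r^2\omega}{D},\qquad m=\frac{8D}{\eta h}.\tag{5}$$

### 2.3 Two Choices of the Noise Factor

**(a) Linear rule:** $N_t=V_t/(2\sqrt\tau)$. Condition (4) holds because $M_t+N_tN_t^T=(V_t+2\tau I)^2/(4\tau)$. The update becomes

$$U^{t+1}=\Pi_{\mathcal C}\Big[(1-\eta\tau)U^t-\eta V_t\big(U^t-\Xi_t/\sqrt{8\beta\eta\tau}\big)\Big].$$

So the gradient estimate multiplies a perturbed copy of the factor, and no further matrix product is needed. Algorithm 2 uses this rule.

**(b) Spectral rule:** $N_t$ is the square root of the negative part of $M_t$. Then (4) holds and $\|N_t\|_F^2=\sum_j(-\lambda_j(V_t)-\tau)_+$.

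## 3. Convergence Theory of PSVRG-SDP

### 3.1 Assumptions and Convergence Metric

Let $U^*$ be a global minimizer of (2), and let $X^*=U^*(U^*)^T$. This matrix need not solve (1), so we measure progress by comparing $g(U)$ with $g^*$. Theorem 1 uses only the first assumption below, and Theorem 3 only the second.

**Assumption 1.** There are $G>0$ and $d\ge1$ such that every $V_t$ and $N_t$ that can occur satisfy $\|V_t\|_2\le G$ and $\|N_t\|_F^2\le\tau d$.

We call $d$ the *effective dimension*. Under the spectral rule it is a weighted count of the eigenvalues of a single gradient estimate that lie below $-\tau$.

**Assumption 2.**

(a) Each $\nabla f_i$ is $L$-Lipschitz in the Frobenius norm on $\mathbb S^p$, and $f\ge0$ on $\mathbb S^p$.

(b) There is $\mu>0$ such that, for all $X,Y\succeq0$ of rank at most $r$,
$$f(Y)\ge f(X)+\langle\nabla f(X),Y-X\rangle+\frac\mu2\|Y-X\|_F^2.$$

(c) $\mathcal C$ is invariant under right multiplication by orthogonal matrices, and a number $\sigma$ with $0\le\sigma\le\sigma_r(X^*)$ is given.

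We write $\kappa=L/\mu\ge1$. Any known lower bound on $f$ can be subtracted to make $f\ge0$. The individual $f_i$ may be negative.

### 3.2 Global Convergence at Any Rank

**Theorem 1 (Global convergence).** *Let $\epsilon>0$ and $\tau=\epsilon/(4R)$, and suppose that Assumption 1 holds. Run Algorithm 1 with*

$$\eta=\frac{\tau}{4(G+\tau)^2},\qquad\beta=\frac{rd}R,\qquad m=8\Big(1+\frac G\tau\Big)^2.$$

*Then, for every starting point and every $k$,*

$$\mathbb P\big(g(\tilde U^k)>g^*+\epsilon\big)\le\big(1-e^{-8rd}\big)^k.$$

The proof is in Section 4. Exhaustive search is exponential in $rp$, and the theorem replaces $p$ by $d$. The epoch length is of the order $(GR/\epsilon)^2$ familiar from convex stochastic optimization.

**Corollary 2 (Dimension-free complexity).** *Let $1\le q<\infty$ and $\epsilon\le GR$. Suppose that $\|\nabla f_i(UU^T)\|_{(q)}\le G/3$ for all $i$ and all $U\in\mathcal C$. If $b=n$, it suffices that $\|\nabla f(UU^T)\|_{(q)}\le G$. Use the spectral rule, or either rule if $q=2$. Then Algorithm 1 is $\epsilon$-optimal for (2) with probability at least $1-\zeta$ after*

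$$\Big\lceil\exp\big(8r(4GR/\epsilon)^q\big)\log(1/\zeta)\Big\rceil$$

*epochs, each of expected length $O(G^2R^2/\epsilon^2)$.*

*Proof.* We have $\|V_t\|_2\le\|V_t\|_{(q)}\le G$. Since $(x-\tau)_+\le\tau(|x|/\tau)^q$, the spectral rule satisfies Assumption 1 with $d=(G/\tau)^q$. For $q=2$, the linear rule gives $\|N_t\|_F^2\le G^2/(4\tau)\le\tau d$. Now apply Theorem 1. ∎

### 3.3 Global Linear Convergence for Every Condition Number

**Theorem 3 (Global linear convergence).** *Suppose that Assumption 2 holds and that $\bar\sigma:=\max\{\sigma,\sqrt{\epsilon\delta/(r\mu)}\}>0$. Put $F_0=g(\tilde U^0)$, $J=\lceil\log_2(8\kappa/\epsilon)\rceil$ and $\Lambda=J+8/\epsilon$. For every starting point, Algorithm 2 satisfies*

$$\mathbb E\Big[\big(g(\tilde U^k)-(1+\epsilon)g^*-\delta\big)_+\Big]\le\Big(1-\tfrac34e^{-1280\kappa r^2\Lambda}\Big)^kF_0.$$

*Each round uses at most $J$ full gradients and, in expectation, $O\big(\kappa\Lambda(R+\sqrt{F_0/\mu})/\bar\sigma\big)$ inner steps.*

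The proof is in Appendix B. Note that $\Lambda=O(1/\epsilon+\log\kappa)$, and that $\delta=0$ is allowed when $\sigma>0$. If $g^*=0$, the theorem gives linear convergence to the optimum. If $g^*>0$, as happens with noise or a misspecified rank, it gives a relative-error approximation scheme at the exact rank.

**Remark 4 (Projected gradient initialization).** The initialization argument of Zeng et al. (2021, Appendix C) uses a contraction that rank-$r$ RSC does not imply. Let $p=4r$, let $P$ be a rank-$r$ orthogonal projector, and put $w=P-I/4$. Following a construction of Davies and Gribonval (2009), take

$$f(X)=\tfrac12\|X-P\|_F^2-\frac{\langle X-P,w\rangle^2}{2\|w\|_F^2}.$$

The $2r$ largest squared singular values of $w$ sum to $\frac56\|w\|_F^2$. So $f$ is convex, is minimized at $P$, and satisfies Assumption 2(a,b) with $L=1$ and $\kappa=6$. But $\nabla f(0)=-I/4$ and $\nabla f(I/4)=0$. Projected gradient descent from zero therefore stops at $I/4$, whatever $P$ is. Our proofs do not use results from that paper.

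### 3.4 Optimality and the Effect of Overparameterization

Let $n=1$ and $\mathcal C=\{U:\|U\|_F^2\le R\}$. A *$(Q,r')$-algorithm* is a randomized procedure that adaptively evaluates $f$ and $\nabla f$ at no more than $Q$ symmetric matrices, and returns $\hat X\succeq0$ of rank at most $r'$. Its queries may have any rank, and its computation is unrestricted. The benchmark $g^*$ is still the optimum at rank $r$.

**Theorem 5 (Optimality).** *Let $\mathcal F$ be the class of convex functions on $\mathbb S^p$ whose gradients are $L$-Lipschitz and satisfy $\|\nabla f\|_{(q)}\le G$.*

*(a) Let $p=\lfloor(GR/(3\epsilon))^q\rfloor$ and $r\le r'\le\min\{p/8,\ LR^2/(12\epsilon)\}$. For every $(Q,r')$-algorithm there is $f\in\mathcal F$ with*
$$\mathbb P\big(f(\hat X)\le g^*+\epsilon\big)\le(Q+1)e^{-pr/128}.$$

*(b) Let $R=1$, $\epsilon\le1/4$, $r\le r'\le\kappa r/64$ and $p=\lfloor\kappa r/(32\epsilon)\rfloor$. For every $(Q,r')$-algorithm there is a nonnegative $f$ that is $(r/4)$-strongly convex and $(\kappa r/4)$-smooth on all of $\mathbb S^p$, has $f(0)\le1/\epsilon$, and satisfies*
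$$\mathbb P\big(f(\hat X)\le(1+\epsilon)g^*+\tfrac18\big)\le(Q+1)e^{-pr/128}.$$

*(c) Conversely, let $p$ be arbitrary and $r'\ge\min\{(2GR/\epsilon)^q,\ 4LR^2/\epsilon\}$. Then $f(\hat X)\le g^*+\epsilon$ is attainable for all $f\in\mathcal F$ with a number of queries polynomial in $p$, $GR/\epsilon$ and $r'$.*

The proof is in Appendix C. Part (c) is standard and is included to locate the threshold. Part (a) matches the exponent of Corollary 2 for each fixed $q$, even for smooth losses. Part (b) matches the exponent of Theorem 3 when $\kappa\ge64$ and $\epsilon\le1/\log\kappa$, even under full strong convexity.

**Remark 6 (A threshold in the output rank).** Fix $q$, and put $r_c=\min\{(GR/\epsilon)^q,LR^2/\epsilon\}$. For every output rank between $r$ and a small constant multiple of $r_c$, the query complexity on $\mathcal F$, in the worst case over $p$, is

$$\exp\Big(\Theta\big(r\,(GR/\epsilon)^q\big)\Big).$$

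Algorithm 1 attains this with no extra columns. Above a large constant multiple of $r_c$, the complexity is polynomial. For sparse least squares, Lin et al. (2026) prove a related barrier to oversized solutions, conditional on a small-set expansion hypothesis. Theorem 5 concerns the oracle model, is unconditional, and identifies the exponent.

## 4. Exponential Ascent Lemma and Proof of Theorem 1

Fix $W\in\mathcal C$, and define

$$\Phi(U)=e^{-\beta\|U-W\|_F^2},\qquad\Gamma_t=\langle M_t,X^t-WW^T\rangle-2\eta\|M_tW\|_F^2-\frac r{2\beta}\|N_t\|_F^2.$$

The leading term of $\Gamma_t$ is linear in $X^t-WW^T$, so the convexity of $f$ controls it at any distance from $W$.

**Lemma 7 (Exponential ascent lemma).** *If $\eta M_t\preceq\frac12I$ and (4) holds, then*

$$\mathbb E_{\Xi_t}\big[\Phi(U^{t+1})\big]\ge\Phi(U^t)\,e^{\beta\eta\Gamma_t}.$$

*Proof.* We drop the index $t$ and put $K=I-\eta M$, $S=I+\eta NN^T$ and $A=KU-W$. The hypotheses give $S\succeq K\succeq\frac12I$, and hence $S^{-1}\preceq K^{-1}\preceq2I$.

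A Gaussian vector $y$ with mean $a$ and covariance $\Sigma$ satisfies

$$\mathbb E\,e^{-\beta\|y\|^2}=\det(I+2\beta\Sigma)^{-1/2}\exp\big(-\beta a^T(I+2\beta\Sigma)^{-1}a\big).$$

The projection in (3) does not increase the distance to $W$. Before the projection, the $r$ columns are independent Gaussian vectors with covariance $\eta NN^T/(2\beta)$. Therefore

$$\mathbb E_\Xi\big[\Phi(U^{t+1})\big]\ge(\det S)^{-r/2}e^{-\beta\langle A,S^{-1}A\rangle}\ge e^{-r\eta\|N\|_F^2/2}\,e^{-\beta\langle A,K^{-1}A\rangle},\tag{6}$$

where we used $\log\det S\le\operatorname{tr}(S-I)$.

Since the step multiplies $U$ by the symmetric matrix $K$, the cross term in the last exponent does not involve $K$:

$$\langle A,K^{-1}A\rangle=\langle U,KU\rangle-2\langle U,W\rangle+\langle W,K^{-1}W\rangle.$$

Moreover, $K^{-1}=I+\eta M+\eta^2MK^{-1}M\preceq I+\eta M+2\eta^2M^2$. It follows that

$$\langle A,K^{-1}A\rangle\le\|U-W\|_F^2-\eta\langle M,UU^T-WW^T\rangle+2\eta^2\|MW\|_F^2.$$

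Substituting this into (6) proves the lemma. ∎

Because $\Phi\le1$, its expectation cannot grow forever. The next lemma turns this into a statement about the last iterate. Let $\mathbb E_t$ denote expectation conditional on the draws made before step $t$.

**Lemma 8 (Last iterate).** *Let $\psi:\mathcal C\to[0,\infty)$ be measurable and let $s>0$. Suppose that, for all $t\ge0$,*

$$\eta M_t\preceq\tfrac12I\qquad\text{and}\qquad\mathbb E_t[\Gamma_t]\ge\psi(U^t)-s.$$

*Suppose also that $\|U^0-W\|_F^2\le D$, $\beta D\ge1$ and $m=D/(\eta s)$. Then*

$$\mathbb P\big(\psi(U^{\rm out})\le2s\big)\ge e^{-2\beta D}.$$

*Proof.* Regard (3) as defining $U^t$ for all $t\ge0$, independently of $T$. Lemma 7 and Jensen's inequality over the mini-batch give

$$\mathbb E_t\big[\Phi(U^{t+1})\big]\ge\Phi(U^t)\,e^{\beta\eta(\psi(U^t)-s)}.$$

Put $a=\beta\eta s$ and $\rho=e^{-1/m}$. Since $am=\beta D\ge1$, we have $e^a\ge\rho^{-1}$. The exponential factor above is thus at least $\rho^{-1}$ when $\psi(U^t)>2s$, and it is always at least $e^{-a}$.

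Write $\varphi_t=\mathbb E\,\Phi(U^t)$ and $\pi_t=\mathbb P(\psi(U^t)\le2s)$. Using $\Phi\le1$, we obtain

$$\varphi_{t+1}\ge\rho^{-1}\varphi_t-(\rho^{-1}-e^{-a})\pi_t.$$

Multiply by $\rho^{t+1}$ and sum over $t$. Since $\rho^t\varphi_t\to0$,

$$(1-\rho e^{-a})\sum_{t\ge0}\rho^t\pi_t\ge\varphi_0\ge e^{-\beta D}.$$

Now $\mathbb P(T=t)=(1-\rho)\rho^t$, and $(1-e^{-x})/x$ is decreasing. Hence

$$\mathbb P\big(\psi(U^{\rm out})\le2s\big)\ge\frac{1-e^{-1/m}}{1-e^{-1/m-a}}\,e^{-\beta D}\ge\frac{e^{-\beta D}}{1+am}\ge e^{-2\beta D}.\qquad∎$$

*Proof of Theorem 1.* Take $W=U^*$ and $\psi=g-g^*$. We have $\|M_t\|_2\le G+\tau$ and $\eta(G+\tau)\le1/4$. Since $\mathbb E_tV_t=\nabla f(X^t)$, convexity gives

$$\mathbb E_t\langle M_t,X^t-X^*\rangle\ge f(X^t)-f(X^*)+\tau\operatorname{tr}(X^t-X^*)\ge\psi(U^t)-\tau R.$$

The other two terms of $\Gamma_t$ satisfy

$$2\eta\|M_tW\|_F^2\le2\eta(G+\tau)^2R=\frac{\tau R}2,\qquad\frac r{2\beta}\|N_t\|_F^2\le\frac{r\tau d}{2\beta}=\frac{\tau R}2.$$

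Thus $\mathbb E_t\Gamma_t\ge\psi(U^t)-s$ with $s=2\tau R=\epsilon/2$.

Every starting point in $\mathcal C$ is within squared distance $D=4R$ of $W$. The chosen parameters satisfy $m=D/(\eta s)$ and $\beta D=4rd\ge1$. By Lemma 8, each epoch returns an $\epsilon$-optimal point with conditional probability at least $e^{-8rd}$. The values $g(\tilde U^k)$ never increase, so the theorem follows. ∎

## 5. Applications

The bounds below follow from Corollary 2. They count steps needed for a constant success probability, and none depends on the dimension.

### 5.1 Losses of linear measurements

Let $f_i(X)=\ell_i(\langle A_i,X\rangle)$, with $\ell_i$ convex and $1$-Lipschitz. If $\|A_i\|_F\le1$, the cost is $\exp(O(rR^2/\epsilon^2))$. If $\|A_i\|_{(1)}\le1$, it falls to $\exp(O(rR/\epsilon))$.

The second case includes robust phase retrieval, where $A_i=a_ia_i^T$, and metric learning from triplets, where $A_i=(a_ia_i^T-c_ic_i^T)/2$. The data may be arbitrary vectors in the unit ball. For comparison, the random restart scheme of Zhang et al. (2015) treats arbitrary Lipschitz losses of a linear predictor with an exponent of order $\epsilon^{-2}\log(1/\epsilon)$.

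### 5.2 Rectangular and weighted low-rank approximation

Let $\ell$ be a convex function of a rectangular matrix that is $1$-Lipschitz in the Frobenius norm. Stack two factors $U_1,U_2$ into $U$, and let $f$ apply $\ell$ to the off-diagonal block $U_1U_2^T$. As $U$ ranges over $\|U\|_F^2\le2\varrho$, this block ranges over all matrices of rank at most $r$ and nuclear norm at most $\varrho$. So $\ell$ can be minimized over that set to accuracy $\epsilon\varrho$ in $\exp(O(r/\epsilon^2))$ steps.

This covers the weighted error $\big(\sum_{ij}w_{ij}(B_{ij}-A_{ij})^2\big)^{1/2}$ for arbitrary weights in $[0,1]$, including missing entries. The additive guarantee of Bhaskara et al. (2021) for general weights increases the rank. Convex constraints on the factors, such as nonnegativity, do not change our step count.

### 5.3 Quadratic inequalities and low-rank tensors

Take $r=1$ and $z=(1,u)$, where $u$ lies in a closed convex subset of the unit ball. Let $f(X)=\max_j\langle A_j,X\rangle$ with $\|A_j\|_F\le1$. Then the maximum of the indefinite quadratics $z^TA_jz$ is minimized to accuracy $\epsilon$ in $\exp(O(1/\epsilon^2))$ steps, however many quadratics there are.

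Next, let $\ell$ be a convex function of a third-order tensor that is $1$-Lipschitz in the Frobenius norm. We wish to minimize $\ell(\sum_{j\le s}a_j\otimes b_j\otimes c_j)$ over vectors in unit balls. Introduce further vectors $v_j$ in unit balls, let $z=(1,(a_j,b_j,c_j,v_j)_{j\le s})$, and set

$$f(zz^T)=\ell\Big(\sum_jv_j\otimes c_j\Big)+\sum_j\|v_j-a_j\otimes b_j\|.$$

The arrays $v_j\otimes c_j$, $v_j$ and $a_j\otimes b_j$ are $3s$ disjoint blocks of $zz^T$. This formula therefore defines a convex $f$ with $G\le\sqrt{3s}$ for $q=2$, and $R=4s+1$. Its value is at least the tensor loss, with equality when $v_j=a_j\otimes b_j$ for all $j$. Hence the rank-$s$ tensor problem is solved to accuracy $\epsilon$ in $\exp(O(s^3/\epsilon^2))$ steps.

## 6. Conclusion

A Gaussian perturbation of the semi-stochastic gradient turns SVRG-SDP into a global method for rank-constrained convex optimization. Its step count does not depend on the dimension, and its exponent is optimal up to a constant factor. These are worst-case results: the constants are large, and we make no claim about practical speed. It remains open whether the term $\log\kappa$ in Theorem 3 is needed, and which structural assumptions make the exponent small.

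## Appendix A. Preliminary Lemmas

Let $\mathcal E(U,W)=\min_O\|U-WO\|_F^2$, where $O$ ranges over the $r\times r$ orthogonal matrices.

**Lemma 9.** *For $U,W\in\mathbb R^{p\times r}$, $X=UU^T$ and $Y=WW^T$,*

$$\mathcal E(U,W)\le\min\Big\{\sqrt{2r}\,\|X-Y\|_F,\ \frac{\|X-Y\|_F^2}{2(\sqrt2-1)\sigma_r(Y)}\Big\}.$$

*Proof.* The second bound is Lemma 5.4 of Tu et al. (2016). For the first, we have $\mathcal E(U,W)=\operatorname{tr}X+\operatorname{tr}Y-2\|W^TU\|_{(1)}$ and $\|W^TU\|_{(1)}=\|Y^{1/2}X^{1/2}\|_{(1)}\ge\operatorname{tr}(Y^{1/2}X^{1/2})$. Hence

$$\mathcal E(U,W)\le\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_{(1)}.$$

The last step is the inequality of Powers and Størmer (1970). Finally, $X-Y$ has rank at most $2r$. ∎

**Lemma 10.** *Under Assumption 2(a), $\|\nabla f(X)\|_F^2\le2Lf(X)$ for all $X$, and*

$$\mathbb E_t\|V_t\|_F^2\le6Lf(X^t)+4Lf(\tilde X).$$

*Proof.* The first claim follows from $0\le f(X-\nabla f(X)/L)\le f(X)-\|\nabla f(X)\|_F^2/(2L)$.

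For the second, a convex $L$-smooth function satisfies

$$\|\nabla f_i(Y)-\nabla f_i(Z)\|_F^2\le2L\big(f_i(Y)-f_i(Z)-\langle\nabla f_i(Z),Y-Z\rangle\big)$$

(Nesterov, 2004, Theorem 2.1.5). Apply this with $Z=(X^t+\tilde X)/2$ to both $Y=X^t$ and $Y=\tilde X$. The linear terms cancel, and $f(Z)\ge0$, so

$$\frac1n\sum_i\|\nabla f_i(X^t)-\nabla f_i(\tilde X)\|_F^2\le4L\big(f(X^t)+f(\tilde X)\big).$$

By convexity of the squared norm, the left side bounds the variance of $V_t$ for every $b$. Adding $\|\nabla f(X^t)\|_F^2\le2Lf(X^t)$ completes the proof. ∎

## Appendix B. Proof of Theorem 3

We track the quantity

$$\Psi(U)=g(U)-g^*+\frac\mu4\|UU^T-X^*\|_F^2.$$

**Lemma 11.** *Suppose that $g^*\le F$ and $\Psi(U^0)\le h$. Then an epoch with the parameters (5) satisfies $\Psi(U^{\rm out})\le h/2$ with probability at least $e^{-1280\kappa r^2\omega}$.*

*Proof.* We verify the hypotheses of Lemma 8.

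*Initial distance.* We have $\|\tilde X-X^*\|_F^2\le4h/\mu$. By Lemma 9 and Assumption 2(c), there is $W\in\mathcal C$ with $WW^T=X^*$ and $\|U^0-W\|_F^2\le D$.

*Step size.* We have $f(\tilde X)\le F+h=\omega h$. By Lemma 10,

$$\|M_t\|_2\le L\|X^t-\tilde X\|_F+\|\nabla f(\tilde X)\|_F+\tau\le2LR+\sqrt{2L\omega h}+\sqrt{Lh/32}.$$

This is at most $2(LR+\sqrt{L\omega h})$, so $\eta\|M_t\|_2\le1/2$.

*Drift.* The matrix $H=X^t-X^*$ has at most $r$ negative eigenvalues, so $\operatorname{tr}H\ge-\sqrt r\|H\|_F$. By RSC,

$$\mathbb E_t\langle M_t,H\rangle\ge g(U^t)-g^*+\frac\mu2\|H\|_F^2-\tau\sqrt r\|H\|_F\ge\Psi(U^t)-\frac{\tau^2r}\mu=\Psi(U^t)-\frac h{32}.$$

Under the linear rule, the other two terms of $\Gamma_t$ satisfy

$$2\eta\|M_tW\|_F^2+\frac r{2\beta}\|N_t\|_F^2\le\Big(4\eta R+\frac r{8\beta\tau}\Big)\|V_t\|_F^2+4\eta R\tau^2.$$

By (5), $4\eta R\le1/(320L\omega)$, and in particular $4\eta R\tau^2\le h/32$. Since $D\le\sqrt{8rh/\mu}$, we also have $\beta\tau\ge40Lr\omega$. So the coefficient of $\|V_t\|_F^2$ is at most $1/(160L\omega)$. Lemma 10 gives $\mathbb E_t\|V_t\|_F^2\le10L(\Psi(U^t)+\omega h)$. Altogether,

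$$\mathbb E_t\Gamma_t\ge\Psi(U^t)-\frac h{16}-\frac{\Psi(U^t)+\omega h}{16\omega}\ge\frac12\Psi(U^t)-\frac h8.$$

Now apply Lemma 8 with $\psi=\Psi/2$, $s=h/8$ and $\beta D=640\kappa r^2\omega$. ∎

*Proof of Theorem 3.* Consider a round with $F>\delta$, and let $H=\tilde U^k(\tilde U^k)^T-X^*$. RSC at $X^*$ and Lemma 10 give

$$F\ge g^*-\sqrt{2Lg^*}\,\|H\|_F+\frac\mu2\|H\|_F^2\ge g^*-2\kappa g^*+\frac\mu4\|H\|_F^2.$$

Hence $\Psi(\tilde U^k)\le2(F-g^*)+2\kappa g^*\le2\kappa F$, which is the first level $h$.

The round has $J$ levels. They halve at each step and all exceed $\epsilon F/4$, so their values of $\omega$ sum to at most $J+8/\epsilon=\Lambda$. Apply Lemma 11 to the levels in turn. With conditional probability at least $e^{-1280\kappa r^2\Lambda}$, the round ends with $\Psi(U)\le\epsilon F/4$. In that event,

$$g(\tilde U^{k+1})-(1+\epsilon)g^*\le\frac\epsilon4(F-4g^*)\le\frac14\big(F-(1+\epsilon)g^*\big)_+.$$

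So the quantity $e_k=(g(\tilde U^k)-(1+\epsilon)g^*-\delta)_+$ satisfies $e_{k+1}\le e_k/4$ in that event. It satisfies $e_{k+1}\le e_k$ always, and it vanishes if $F\le\delta$. This proves the rate.

For the cost, $h>\epsilon\delta/4$ implies $D/h\le6/(\mu\bar\sigma)$, and $\omega h\le3\kappa F_0$. By (5), each epoch has $m=O\big(\omega\kappa(R+\sqrt{F_0/\mu})/\bar\sigma\big)$. Summing over the levels gives the claim. ∎

## Appendix C. Proof of Theorem 5

Let $r\le r'\le p/8$. For a rank-$r$ orthogonal projector $P$, define

$$\mathcal Y_0=\{Y:0\preceq Y\preceq I\},\qquad\mathcal Y_P=\{Y\in\mathcal Y_0:\langle Y,P/r-I/p\rangle\le\tfrac14\},$$

$$\phi_P(X)=1-\operatorname{tr}X+\max_{Y\in\mathcal Y_P}\Big\{\langle Y,X-I/p\rangle-\frac{\|Y\|_F^2}{8r'}\Big\}.$$

Define $\phi_0$ in the same way, with $\mathcal Y_0$ in place of $\mathcal Y_P$.

The maximum is the conjugate of a $1/(4r')$-strongly convex function. So $\phi_P$ is convex and $4r'$-smooth, and $\nabla\phi_P(X)=Y-I$, where $Y$ is the unique maximizer. From the definition and $0\in\mathcal Y_P$ we obtain

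$$\|\nabla\phi_P\|_2\le1,\qquad\phi_P(X)\ge1-\operatorname{tr}X,\qquad\phi_P(0)=1,\qquad\phi_P(P/r)\le\tfrac14.\tag{7}$$

**Lemma 12.** *For every $(Q,r')$-algorithm there is $P$ such that, on input $\phi_P$,*

$$\mathbb P\big(\phi_P(\hat X)<\tfrac34\big)\le(Q+1)e^{-pr/128}.$$

*Proof.* Let $P$ project onto the column space of a standard Gaussian matrix $\Xi\in\mathbb R^{p\times r}$. By rotational invariance, $\mathbb E[\Xi\Xi^T\mid P]$ is a multiple of $P$. Since $\|\Xi\|_F^2$ is independent of $P$ and has mean $pr$, this multiple is $pP$.

Fix $Y\in\mathcal Y_0$ and put $\theta=1/16$. We use Jensen's inequality and the bound $-\log(1-x)\le x+x^2$ on $[0,\frac12]$:

$$\mathbb E\,e^{\theta p\langle Y,P\rangle}\le\mathbb E\,e^{\theta\langle Y,\Xi\Xi^T\rangle}=\det(I-2\theta Y)^{-r/2}\le e^{\theta r\operatorname{tr}Y+2\theta^2pr}.$$

By Markov's inequality,

$$\mathbb P(Y\notin\mathcal Y_P)=\mathbb P\big(p\langle Y,P\rangle-r\operatorname{tr}Y>pr/4\big)\le e^{-\theta pr/4+2\theta^2pr}=e^{-pr/128}.\tag{8}$$

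Now fix the randomness of the algorithm and run it on $\phi_0$. Its queries and its output determine at most $Q+1$ maximizers in $\mathcal Y_0$, none of which depends on $P$. By (8), they all lie in $\mathcal Y_P$ except with probability at most $(Q+1)e^{-pr/128}$. When they do, $\phi_P$ and $\phi_0$ have the same values and gradients at all these points. The algorithm then returns the same $\hat X$ on both inputs, and $\phi_P(\hat X)=\phi_0(\hat X)$.

Taking $Y$ to be the projector onto the range of $\hat X$ shows that

$$\phi_0(\hat X)\ge1-\frac{r'}p-\frac18\ge\frac34.$$

Averaging over the randomness of the algorithm, and then selecting one $P$, proves the lemma. ∎

*Proof of Theorem 5.* In (a) and (b), a query to $f$ can be answered with one query to $\phi_P$, so Lemma 12 applies.

(a) Take $f(X)=3\epsilon\,\phi_P(X/R)$. By (7), $\|\nabla f\|_{(q)}\le3\epsilon p^{1/q}/R\le G$. The smoothness constant is at most $12\epsilon r'/R^2\le L$. Also $g^*\le f(RP/r)\le3\epsilon/4$. So $f(\hat X)\le g^*+\epsilon$ forces $\phi_P(\hat X/R)\le7/12<3/4$.

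(b) The hypotheses imply $\kappa\ge64$ and $p\ge8r'$. Put $c=4p/(\kappa r)$, so that $1/(16\epsilon)\le c\le1/(8\epsilon)$. Take

$$f(X)=\phi_P(X)+\frac{(1-\operatorname{tr}X)^2}{4c}+c+\frac r8\|X\|_F^2.$$

By (7) and the inequality $x+x^2/(4c)+c\ge0$, this function is nonnegative. It is $(r/4)$-strongly convex, and its smoothness constant is at most $4r'+\kappa r/8+r/4\le\kappa r/4$. Moreover, $f(0)=1+1/(4c)+c\le1/\epsilon$.

Since $g^*\le f(P/r)\le c+3/8$, we have

$$(1+\epsilon)g^*+\frac18\le c+\frac38+\frac18+\frac3{32}+\frac18<c+\frac34.$$

On the other hand, $f(\hat X)\ge c+\phi_P(\hat X)$. So success forces $\phi_P(\hat X)<3/4$.

(c) Let $\mathcal D=\{X\succeq0:\operatorname{tr}X\le R\}$. Its squared diameter is at most $2R^2$, and $\min_{\mathcal D}f\le g^*$. After $r'$ steps from zero, the Frank–Wolfe method on $\mathcal D$ has rank at most $r'$ and error at most $4LR^2/(r'+2)$ (Hazan, 2008; Jaggi, 2013, Theorem 1). This settles the case $r'\ge4LR^2/\epsilon$.

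Otherwise $r'\ge(2GR/\epsilon)^q$. The projected subgradient method finds an $(\epsilon/2)$-minimizer over $\mathcal D$ in $O(1+pG^2R^2/\epsilon^2)$ steps. Keep its $r'$ largest eigenvalues. The discarded part has spectral norm at most $R/r'$ and trace at most $R$. Its norm dual to $\|\cdot\|_{(q)}$ is therefore at most $R(r')^{-1/q}$, and truncation increases $f$ by at most $GR(r')^{-1/q}\le\epsilon/2$. ∎
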